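# STAY-AHEAD: Optimal Query Lower Bounds for Satisfying Even a Few Coordinates or Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** The STay-ON-the-Ridge method of Daskalakis, Golowich, Skoulakis and Zampetakis reaches a local equilibrium by satisfying the first-order conditions one coordinate at a time. Satisfying all of the coordinates, or almost all, is known to take exponentially many queries. We ask how much of this goal can be reached efficiently, when an algorithm may choose which coordinates to satisfy and may use the others as slack.

We show that essentially nothing beyond the trivial is possible, even with randomization and derivatives of every order. Satisfying *any* $k\ge2$ of the $n$ coordinates of a smooth variational inequality, to accuracy $\varepsilon\le1/\mathrm{poly}(n)$, takes $\varepsilon^{-\Theta(k)}$ queries. In min-max optimization with $d+d$ variables and jointly convex constraints, gradient descent satisfies $d$ coordinates, while $d+k$ coordinates take $\varepsilon^{-\Omega(k)}$ queries. In games with $n$ players and a fixed number $m$ of actions, uniform play has regret at most $1-1/m$. Improving this by $\delta\ge n^{-1/5}$, even on average over the players, takes $\exp(\Theta(\delta^2n))$ queries. All three lower bounds come from one construction, a target that continuously stays ahead of everything the current point has matched.

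## 1 Introduction

Many equilibrium problems ask for a point at which no variable can be profitably adjusted. A central example is

$$\min_{\theta}\max_{\omega} f(\theta,\omega),\tag{1}$$

where $f$ is smooth but neither convex in $\theta$ nor concave in $\omega$. The first-order equilibria of (1) solve a variational inequality for the field $V=(-\nabla_\theta f,\nabla_\omega f)$. Nash equilibria of multi-player games solve variational inequalities too.

Daskalakis, Golowich, Skoulakis and Zampetakis [DGSZ22] gave a dynamics, STay-ON-the-Ridge or STON'R, that solves non-monotone variational inequalities on $[0,1]^n$ under nondegeneracy assumptions. It has since been applied to multi-player games [KKV26]. The method calls a coordinate *satisfied* when its own first-order condition holds. It satisfies the first coordinate, then the first two, and so on, keeping the later coordinates frozen. The number of satisfied coordinates is thus a natural measure of its progress, although that number can also fall along the way.

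Completing such a process is expensive. Finding a Brouwer fixed point takes exponentially many queries [HPV89]. The same holds for (1), both with jointly convex constraints [DSZ21] and on a product of cubes [BCCH26], where the problem is also PPAD-hard [BC26]. It holds for approximate Nash equilibria of $n$-player games [Bab16, CCT17]. Following [BPR16], Rubinstein [Rub16] proved that the lower bounds for fixed points and games survive when a sufficiently small constant fraction of the coordinates or players may be ignored.

These results concern only the last stretch of the process. They leave open that an efficient method satisfies half of the coordinates, or one percent of them. Such a method would have two resources that STON'R does not use. It could choose the easiest coordinates, and it could move all the others to help them. This leads to the following question: *how many coordinates, or players, can an efficient algorithm satisfy?*

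### 1.1 Our Contribution

**We show that in the query model the trivial algorithms are essentially optimal** (Theorems 1–3). For a variational inequality, the best one can do is to freeze all but $k$ coordinates and solve the remaining problem by brute force, up to a constant factor in the exponent. For finite games, no algorithm with subexponentially many queries beats random play by a constant. In the terminology used for constraint satisfaction since [Hås01], these problems are *approximation resistant*.

| Problem | Trivial guarantee | Previously known to be hard for randomized algorithms | This paper |
|---|---|---|---|
| Variational inequality on $[0,1]^n$ | $k$ coordinates with $\varepsilon^{-2k}$ queries | all [HPV89] or almost all [Rub16] coordinates | any $k\ge2$ coordinates: $\varepsilon^{-\Theta(k)}$ |
| Min-max, jointly convex constraints | $d$ of the $2d$ coordinates | all coordinates [DSZ21] | $d+k$ coordinates: $\varepsilon^{-\Omega(k)}$ |
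| $n$ players, $m$ actions: regret | $1-1/m$ | a small constant [Bab16, CCT17, Rub16] | $1-1/m-\delta$: $\exp(\Theta(\delta^2n))$ |
| $n$ players, $m$ actions: satisfied fraction | $1/m$ in expectation | a constant close to $1$ [Rub16] | $1/m+\delta$: $\exp(\Omega(\delta^2n))$ |

*Table 1: Query complexity of partial equilibria.*

For *deterministic* algorithms and the largest regret of a player, lower bounds up to the trivial threshold are known through correlated equilibria [HN18, GK23]. That route does not extend to randomized algorithms, which find correlated equilibria efficiently. In two-action graphical games the threshold $1/2$ for the largest regret is known to be tight for PPAD-hardness [DFHM23]. That result does not allow any player to be ignored.

Our proofs use several existing ideas. Hiding a chain of random vectors that is revealed one link per query is standard in optimization [Nem94, CDHS20]. The recursion in Lemma 1 is a deterministic Lipschitz version of the domain-shrinking recursions for private interior points and reproducible medians [BNS13, BNSV15, ILPS22]. Confining the effect of a discontinuity to a few coordinates is in the spirit of the averaging argument of [DGP09]. The passage from variational inequalities to min-max follows [DSZ21, BCCF24]. The new ingredient is the moving target of Section 3, which replaces the usual embedding of a path in the cube.

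## 2 Solution Concept

We write $[n]=\{1,\dots,n\}$ and $\mathrm{clip}(v)=\min\{1,\max\{0,v\}\}$. The $\ell$-fold iterated logarithm is $\log^{(\ell)}$.

**Variational inequalities.** Let $K\subseteq[0,1]^n$ be compact and convex. A field $V:K\to\mathbb R^n$ gives the direction in which each coordinate wants to move.

**Definition 1.** The *regret* of coordinate $i$ at $x\in K$ is
$$\mathrm{reg}_i(x)=\max\{V_i(x)(y_i-x_i):\ y\in K,\ y_j=x_j\text{ for all }j\ne i\}.$$
Coordinate $i$ is *$\varepsilon$-satisfied* at $x$ if $\mathrm{reg}_i(x)\le\varepsilon$.

On the cube, the case $\varepsilon=0$ is the notion of [DGSZ22]. A coordinate that is "almost satisfied" in their discrete algorithm is $\varepsilon$-satisfied, so our lower bounds cover that notion too.

A $C^\infty$ field with Jacobian $J$ is *normalized* if, for all $x,y$,
$$\|V(x)\|_2\le1,\qquad\|V(x)-V(y)\|_2\le\|x-y\|_2,\qquad\|J(x)-J(y)\|_F\le\|x-y\|_2 .$$
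A query at $x$ returns the value and all derivatives at $x$ of the field, or of the objective in the case of (1).

**Finite games.** There are $n$ players with action set $[m]$ and payoffs $u_i:[m]^n\to[0,1]$. A query is a pure profile and returns all $n$ payoffs. At a mixed profile $x$, the regret of player $i$ is $\max_b u_i(b,x_{-i})-u_i(x)$. Uniform play gives every player regret at most $1-1/m$. In a uniformly random pure profile, each player is best responding with probability at least $1/m$.

A task *requires $Q$ queries* if every randomized algorithm that succeeds with probability at least $2/3$ on each instance makes at least $Q$ queries in the worst case. Computation between queries is free.

## 3 STAY-AHEAD: High-Level Description

The usual hard instances encode the vertices of a hidden path as codewords and place a gadget around each edge. This works when a point must agree with a codeword in most coordinates, because it can then be near only one part of the path. In our setting a point can agree with many codewords, each on its own small set of coordinates. The gadgets of all these codewords would then be active together.

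We use a different rule. Draw random codewords $z^1,\dots,z^T$. Say that $x$ *matches* $z^t$ if they agree in at least $\kappa$ coordinates.

> Find the last codeword that $x$ matches, and pull $x$ towards the next one.

Until the end of the sequence is reached, $x$ does not match its own target. So fewer than $\kappa$ coordinates are satisfied, however many earlier codewords $x$ matches. A query reveals only one new codeword, so reaching the end takes about $T$ queries.

This rule is discontinuous, and there are two obstacles to smoothing it.

- We could average all the plausible targets. But $x$ can be on the verge of matching many codewords at once. Their successors average to a new vector, and $x$ might agree with it undetected.
- We could slide the target through the sequence one codeword at a time. But the Lipschitz constant would then be proportional to $T$, which we want to be exponentially large.

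The way out is that the rule has slack. Any target will do if it comes after the last codeword that is certainly matched, and at most one step after the last codeword that is possibly matched. We show that a constant number of targets in this range can be selected with a very small Lipschitz constant. We then divide the coordinates among the selected targets, so that averaging is needed in only a few coordinates.

## 4 A Selection Argument

**Definition 2.** A *staircase of length $T$* is a sequence $M$ with $1=M_0\ge M_1\ge\dots\ge M_T=0$. An index $t\in[T]$ is *valid* for $M$ if $M_{t-1}>0$ and $M_t<1$. An *$(s,\lambda)$-selector* of length $T$ maps each staircase $M$ to a probability vector $\Phi(M)$ on $[T]$ such that:

1. $\Phi(M)$ is supported on at most $s$ indices, all valid for $M$;
2. $\|\Phi(M)-\Phi(\tilde M)\|_1\le\lambda\|M-\tilde M\|_\infty$ for all staircases $M,\tilde M$.

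**Lemma 1** (Proof in Appendix B). *Let $T\ge2$ and $h=\lceil\log_2T\rceil$.*

*(a) There is a $(2,2T)$-selector of length $T$.*

*(b) An $(s,\lambda)$-selector of length $h+1$ yields a $(3s,12\lambda+72)$-selector of length $T$.*

Applying (b) $\ell$ times to (a) gives the *level-$\ell$ selector*. It has $s=2\cdot3^\ell$ and, for fixed $\ell$ and large $T$, $\lambda=O(\log^{(\ell)}T)$. At level $1$ we have $s=6$ and $\lambda=24h+96$.

To divide the coordinates among the selected indices we use quantiles. For a probability vector $\nu$ on $[T]$, let $F_t=\nu_1+\dots+\nu_t$ and
$$q_\nu(v)=\min\{t:F_t\ge v\},\qquad v\in(0,1].$$

**Lemma 2.** *Let $\nu,\tilde\nu$ be probability vectors with $\|\nu-\tilde\nu\|_1\le2\eta$. If $v\in(F_{t-1}+\eta,F_t-\eta]$, then $q_\nu(v)=q_{\tilde\nu}(v)=t$. Hence, if $\nu$ has at most $s$ nonzero entries, $q_\nu$ and $q_{\tilde\nu}$ differ on a set of measure at most $2s\eta$.*

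*Proof.* The partial sums satisfy $|F_t-\tilde F_t|\le\eta$, so $\tilde F_{t-1}<v\le\tilde F_t$. The remaining values of $v$ lie in at most $2s$ intervals of length at most $\eta$. ∎

The last lemma says that the codewords must be discovered in order.

**Lemma 3** (Proof in Appendix C). *Let an instance be built from independent random codewords $z^1,\dots,z^T$. Suppose that a relation "$x$ touches $z$" has the following properties.*

1. *Each fixed query $x$ touches each $z^t$ with probability at most $p$.*
2. *For each $j\in[T]$ there is a function $A_j$ such that the answer to $x$ is $A_j(x,z^1,\dots,z^j)$ whenever $x$ touches none of $z^j,\dots,z^T$.*

*If a randomized algorithm makes $T$ rounds of at most $B$ queries each, then the probability that some query touches $z^T$ is at most $BT^2p$.*

## 5 Detailed Description of STAY-AHEAD and Main Results

### 5.1 STAY-AHEAD: Detailed Description

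Fix an $(s,\lambda)$-selector $\Phi$ of length $T$. Each instance assigns *scores* $w_t(x)\in[0,1]$, which measure how well $x$ matches $z^t$. From them we form the staircase
$$M_0(x)=1,\qquad M_t(x)=\max_{t\le t'\le T-1}w_{t'}(x)\quad(1\le t<T),\qquad M_T(x)=0,$$
and the function $q_x=q_{\Phi(M(x))}$. It is nondecreasing and takes at most $s$ values. Because these values are valid, two properties hold.

- **(Ahead)** Every value $t$ of $q_x$ satisfies $t=T$ or $w_t(x)<1$.
- **(No skipping)** If $w_t(x)=0$ for all $t\ge j$, then every value of $q_x$ is at most $j$.

**The field.** The parameters are integers $\kappa,G\in[n]$ and a radius $\rho\in(0,1)$. Draw the codewords uniformly from $[\frac14,\frac34]^n$. For $x\in\mathbb R^n$, let $D_t(x)$ be the $\kappa$-th smallest of the numbers $|x_i-z_i^t|$. Put
$$w_t(x)=\mathrm{clip}\big(2-D_t(x)/\rho\big).$$
Split $[n]$ into $G$ groups of size at most $\lceil n/G\rceil$. The target of a coordinate $i$ in group $g$ is
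$$P_i(x)=G\int_{(g-1)/G}^{g/G}z_i^{\,q_x(v)}\,dv.\tag{2}$$
The hard field is a smoothed and rescaled version of $P(x)-x$.

**The game.** The parameter is $\gamma>0$. Draw the codewords uniformly from $[m]^n$. For a pure profile $a$, put
$$E_t(a)=\max_{I}\frac1n\sum_{i\in I}\Big(\mathbf 1[a_i=z_i^t]-\frac1m\Big),\qquad w_t(a)=\mathrm{clip}\big(E_t(a)/\gamma-2\big),$$
where $I$ ranges over the nonempty intervals of $[n]$. Each player is paid for playing its target:
$$u_i(a)=\mathbf 1\big[a_i=z_i^{\,q_a(i/n)}\big].\tag{3}$$

### 5.2 Our Main Theorems

**Theorem 1** (Variational inequalities; proof in Appendix D).

*(a) There are absolute constants $c,C>0$ with the following property. Let $2\le k\le n$ and $0<\varepsilon\le n^{-C}$. For normalized fields on $[0,1]^n$, finding a point with at least $k$ coordinates $\varepsilon$-satisfied requires $\varepsilon^{-ck}$ queries. It requires $\varepsilon^{-ck}$ rounds even if each round may contain $\varepsilon^{-ck}$ queries. Conversely, $\varepsilon^{-2k}$ queries suffice.*

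*(b) For every $\delta\in(0,1)$ and $\ell\ge1$ there is $c'>0$ such that the following holds for large $n$. Consider smooth fields on $[0,1]^n$ that are bounded by $1$ and $1$-Lipschitz in the $\ell_\infty$ norm. Finding a point with at least $\delta n$ coordinates $(c'/\log^{(\ell)}n)$-satisfied requires $2^{c'n}$ queries.*

The condition $k\ge2$ is needed, since bisection satisfies one coordinate with $O(\log(1/\varepsilon))$ queries.

**Theorem 2** (Min-max; proof in Appendix E). *There are absolute constants $c,C>0$ with the following property. Let $2\le k\le d$ and $0<\varepsilon\le d^{-C}$, and put*
$$K=\{(\theta,\omega)\in[0,1]^{2d}:\|\theta-\omega\|_\infty\le\Delta\},\qquad\Delta=2d^{-1/4}\sqrt\varepsilon .$$
*Consider smooth objectives on $K$ with $|f|\le1$, $\|\nabla f\|_2\le1$ and $1$-Lipschitz gradient. A point with $d$ coordinates $\varepsilon$-satisfied can be found with $O(\varepsilon^{-2})$ queries. Finding one with $d+k$ coordinates $\varepsilon$-satisfied requires $\varepsilon^{-ck}$ queries.*

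**Theorem 3** (Finite games; proof in Appendix F). *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $m\ge2$ and $n^{-1/5}\le\delta\le1-1/m$.*

*(a) Each of the following tasks requires $\exp(c\delta^2n)$ queries:*

- *finding a mixed profile in which the average regret of the players is at most $1-1/m-\delta$;*
- *finding a mixed profile in which at least a $1/m+\delta$ fraction of the players have regret at most $\delta/4$.*

*(b) With $\exp(16m\delta^2n)\cdot\mathrm{poly}(n,m)$ queries, one can find a mixed profile in which every player has regret at most $1-1/m-\delta$.*

In particular, for fixed $m$ and $\varepsilon$, an $\varepsilon$-Nash equilibrium needs no queries if $\varepsilon\ge1-1/m$, and needs $2^{\Theta(n)}$ queries otherwise.

### 5.3 Sketch of Proof of Theorems 1–3

1. By (No skipping) and Lemma 3, an algorithm with fewer than $T$ rounds is unlikely to touch the last codeword.
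2. Away from the last codeword, (Ahead) says that $x$ matches none of its $s$ targets. Only $s-1$ groups in (2) mix several targets, so few coordinates are satisfied. Lemma 1 keeps the Lipschitz constant small although $T$ is exponentially large.
3. For min-max, we attach one coordinate of each player to each coordinate of the field. Both can be satisfied only if that coordinate of the field is small.
4. In the game, (Ahead) bounds the average payoff by about $1/m$. Under any mixed profile the staircase is concentrated. So almost every player has an almost deterministic target, and could earn almost $1$ by playing it.

## References

[Bab16] Y. Babichenko. Query complexity of approximate Nash equilibria. *J. ACM*, 2016.

[BC26] M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665.

[BCCF24] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina. On the role of constraints in the complexity of min-max optimization. Preprint, 2024.

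[BCCH26] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806.

[BNS13] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM, 2013.

[BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.

[BPR16] Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? ITCS, 2016.

[CCT17] X. Chen, Y. Cheng, B. Tang. Well-supported vs. approximate Nash equilibria: query complexity of large games. ITCS, 2017.

[CDHS20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 2020.

[DFHM23] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Tight inapproximability for graphical games. AAAI, 2023.

[DGP09] C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Computing*, 2009.

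[DGSZ22] C. Daskalakis, N. Golowich, S. Skoulakis, M. Zampetakis. STay-ON-the-Ridge: guaranteed convergence to local minimax equilibrium in nonconvex-nonconcave games. arXiv:2210.09769.

[DSZ21] C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. STOC, 2021.

[GK23] P. Goldberg, M. Katzman. Lower bounds for the query complexity of equilibria in Lipschitz games. *Theoretical Computer Science*, 2023.

[Hås01] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

[HN18] S. Hart, N. Nisan. The query complexity of correlated equilibria. *Games and Economic Behavior*, 2018.

[HPV89] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.

[KKV26] M. Kosohorská, T. Kroupa, T. Votroubek. STON'R converges to first-order Nash equilibria of multiplayer games. arXiv:2606.09565.

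[McD89] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[Nem94] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

[Rub16] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.

# Appendix

## A Discussion of the Model

Our lower bounds are unconditional, but they concern queries. The instances have exponentially long descriptions, and we make no claim of PPAD-hardness. We also do not claim that they satisfy the nondegeneracy assumptions of [DGSZ22].

Theorem 2 uses jointly convex constraints, as in [DSZ21]. We do not determine the threshold for *zero-sum* objectives on a product of cubes. There, half of the coordinates can be satisfied efficiently and all of them cannot [BCCH26]. The remark at the end of Appendix E shows that the threshold on the cube is one half for two-player general-sum games.

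In Theorem 1(b) the accuracy may decay more slowly than any fixed iterated logarithm, but we do not reach constant accuracy. Theorem 3 does hold at constant accuracy.

## B Proof of Lemma 1

**Part (a).** Let $t_-$ be the number of entries of $M$ equal to $1$, and let $t_+$ be the number of positive entries. The valid indices are exactly $t_-,\dots,t_+$. The sum $\sigma=M_0+\dots+M_{T-1}$ lies in $[t_-,t_+]$. Put
$$\Phi(M)_t=\max\{0,1-|\sigma-t|\}.$$
This is a probability vector supported on $\lfloor\sigma\rfloor$ and $\lceil\sigma\rceil$, both of which are valid. It is $2$-Lipschitz in $\sigma$, and $\sigma$ is $T$-Lipschitz in $M$.

**Part (b).** Let $\Phi'$ be the given selector. Extend $M$ by zeros up to index $2^h$, which creates no new valid index.

For $0\le j\le h$, split $(0,2^h]$ into $2^j$ equal intervals, called the intervals of depth $j$. The *drop* of an interval $(l,r]$ is $M_l-M_r$. At each depth the drops are nonnegative and sum to $1$. Let $\mu_j$ be the largest drop at depth $j$. Then $1=\mu_0\ge\dots\ge\mu_h$, so
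$$M'_j=\mathrm{clip}(6\mu_j-4)\quad(0\le j\le h),\qquad M'_{h+1}=0$$
is a staircase of length $h+1$. Put $\alpha_j=\Phi'(M')_{j+1}$ for $0\le j\le h$.

Suppose $\alpha_j>0$. Then $j+1$ is valid for $M'$. Hence $\mu_j>2/3$, and if $j<h$ then also $\mu_{j+1}<5/6$. In particular, exactly one interval $(l,r]$ of depth $j$ has drop above $2/3$. We define a probability vector $\pi_j$ from this interval.

- *Case $j=h$.* Here $l=r-1$, $M_{r-1}>2/3$ and $M_r<1/3$. So $r$ is valid, and we let $\pi_j$ be the point mass at $r$.
- *Case $j<h$.* Give each $t\in\{l,\frac{l+r}2,r\}$ the weight $\min\{M_t,1-M_t\}$. At least one weight is at least $1/12$. Otherwise $M_l>11/12$, $M_r<1/12$, and the middle value is either above $11/12$ or below $1/12$. One half of the interval would then have drop above $5/6$, which is impossible. Let $\pi_j$ be the normalized weights. An index with positive weight has $0<M_t<1$, so it is valid.

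Define
$$\Phi(M)=\sum_{j:\alpha_j>0}\alpha_j\pi_j .$$
Its support consists of at most $3s$ valid indices.

It remains to bound the Lipschitz constant. Let $\eta=\|M-\tilde M\|_\infty$, and mark the objects built from $\tilde M$ with a tilde. If $\eta\ge1/12$, the bound holds because two probability vectors are at distance at most $2$. So assume $\eta<1/12$.

Each drop changes by at most $2\eta$. Hence $\|M'-\tilde M'\|_\infty\le12\eta$ and $\|\alpha-\tilde\alpha\|_1\le12\lambda\eta$.

Suppose $\alpha_j$ and $\tilde\alpha_j$ are both positive. The interval chosen for $M$ has drop above $2/3-2\eta>1/2$ under $\tilde M$, so it is also the interval chosen for $\tilde M$. If $j=h$, then $\pi_j=\tilde\pi_j$. If $j<h$, the unnormalized weights differ by at most $3\eta$ in $\ell_1$ and have sums at least $1/12$. Therefore $\|\pi_j-\tilde\pi_j\|_1\le2\cdot3\eta\cdot12=72\eta$. We conclude that
$$\|\Phi(M)-\Phi(\tilde M)\|_1\le\|\alpha-\tilde\alpha\|_1+\sum_{j:\,\alpha_j,\tilde\alpha_j>0}\min\{\alpha_j,\tilde\alpha_j\}\,\|\pi_j-\tilde\pi_j\|_1\le(12\lambda+72)\eta.\qquad∎$$

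## C Proof of Lemma 3

Fix the random bits of the algorithm. Consider a simulated run in which every query $x$ of round $j$ receives the answer $A_j(x,z^1,\dots,z^j)$.

In this run, the queries of round $j$ depend only on $z^1,\dots,z^{j-1}$. They are therefore independent of $z^j,\dots,z^T$. By a union bound, except with probability $BT^2p$, no query of any round $j$ touches any of $z^j,\dots,z^T$.

On this event every simulated answer is the true answer. By induction on the rounds, the true run equals the simulated run. In particular, it never touches $z^T$. ∎

## D Proof of Theorem 1

### D.1 Helpful Lemmas

Use the construction (2), with $\lambda\ge1$, and put $H=Gs\lambda/\rho\ge1$. Say that $x$ *touches* $z^t$ if $D_t(x)\le3\rho$. Each coordinate of $z^t$ is within $3\rho$ of a fixed $x_i$ with probability at most $12\rho$. So a fixed point touches $z^t$ with probability at most
$$p=\binom n\kappa(12\rho)^\kappa.\tag{4}$$

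**Lemma 4.** *The map $P$ takes values in $[\frac14,\frac34]^n$ and is $H$-Lipschitz in $\ell_\infty$. If $x$ does not touch $z^T$, then the number of coordinates with $|P_i(x)-x_i|\le\rho$ is at most*
$$N:=s(\kappa-1)+(s-1)\lceil n/G\rceil.$$

*Proof.* Each $P_i(x)$ is an average of numbers in $[\frac14,\frac34]$. Order statistics and maxima are $1$-Lipschitz in $\ell_\infty$, so $\|M(x)-M(y)\|_\infty\le\|x-y\|_\infty/\rho$. By Lemma 2, $q_x$ and $q_y$ differ on a set of measure at most $s\lambda\|x-y\|_\infty/\rho$. The Lipschitz bound now follows from (2).

The function $q_x$ is nondecreasing and takes at most $s$ values. So it is nonconstant on at most $s-1$ of the intervals $(\frac{g-1}G,\frac gG]$. The corresponding groups contain at most $(s-1)\lceil n/G\rceil$ coordinates.

Every other coordinate has $P_i(x)=z_i^t$ for some value $t$ of $q_x$. For each such $t$ we have $D_t(x)>\rho$. This follows from (Ahead) when $t<T$, and from the hypothesis when $t=T$. So each of the at most $s$ values accounts for at most $\kappa-1$ coordinates with $|z_i^t-x_i|\le\rho$. ∎

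We now smooth $P$. Fix a smooth unimodal probability density $\psi\le1$ supported in $[-1,1]$, so that $\|\psi'\|_1\le2$. Let $\xi=\rho/(2H)$. Let $\tilde P$ be the convolution of $P$ with the kernel $\prod_i\xi^{-1}\psi(y_i/\xi)$. For $Z\ge1$ define
$$V(x)=\big(\tilde P(x)-x\big)/Z,\qquad x\in[0,1]^n.\tag{5}$$

**Lemma 5.** *The field (5) has the following properties.*

1. *If $Z=4n^2H^2/\rho$, it is normalized. If $Z=H+1$, it is bounded by $1$ and $1$-Lipschitz in $\ell_\infty$.*
2. *If $V_i(x)>0$ then $x_i<3/4$. If $V_i(x)<0$ then $x_i>1/4$.*
3. *Let $\varepsilon\le\rho/(8Z)$. An algorithm with $T-1$ rounds of at most $T$ queries outputs a point with more than $N$ coordinates $\varepsilon$-satisfied with probability at most $T^3p$.*

*Proof.* The map $\tilde P$ is smooth, is $H$-Lipschitz in $\ell_\infty$, and takes values in $[\frac14,\frac34]^n$. This gives item 2 and the second half of item 1.

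The first partial derivatives of $\tilde P$ are at most $H$ in absolute value. Putting one derivative on the kernel bounds its second partial derivatives by $2H/\xi=4H^2/\rho$. Hence $\tilde P(x)-x$ has Euclidean norm at most $\sqrt n$. Its Jacobian has Frobenius norm at most $n(H+1)$ and Lipschitz constant at most $4n^{3/2}H^2/\rho$. All three numbers are at most $4n^2H^2/\rho$, which completes item 1.

For item 3 we check the second hypothesis of Lemma 3. Suppose $x$ touches none of $z^j,\dots,z^T$. Then $w_t=0$ for all $t\ge j$ throughout the $\ell_\infty$ ball of radius $\rho$ around $x$. By (No skipping), $P$ on this ball can be computed from $z^1,\dots,z^j$ by setting those scores to zero. Since $\xi\le\rho/2$, the same is true of $V$ near $x$, and so of all its derivatives at $x$.

Treat the output as a query in round $T$. By Lemma 3 it touches $z^T$ with probability at most $T^3p$. Suppose the output $x$ does not touch $z^T$. By item 2, $\mathrm{reg}_i(x)\ge|V_i(x)|/4$. So an $\varepsilon$-satisfied coordinate has
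$$|\tilde P_i(x)-x_i|\le4\varepsilon Z\le\rho/2 .$$
Also $|\tilde P_i(x)-P_i(x)|\le H\xi=\rho/2$. Thus $|P_i(x)-x_i|\le\rho$, and by Lemma 4 there are at most $N$ such coordinates. ∎

### D.2 Main Steps of the Proof

**Lower bound in (a).** Put $\rho=\varepsilon^{1/10}$ and $G=n$, so that $N=s\kappa-1$.

- If $k\le5$, use the level-$0$ selector ($s=2$) and $\kappa=1$.
- If $k\ge6$, use the level-$1$ selector ($s=6$) and $\kappa=\lfloor k/6\rfloor$.

In both cases $N<k$ and $\kappa\ge k/12$. Let $T=\lfloor\rho^{-\kappa/8}\rfloor$.

Since $n\ge2$ and $\rho\le n^{-C/10}$, a large absolute constant $C$ ensures that
$$\rho\le(12n)^{-2},\qquad\rho\le3^{-8},\qquad3n\log_2(1/\rho)+120\le1/\rho .$$
By (4), $p\le(12n\rho)^\kappa\le\rho^{\kappa/2}$. Hence $T^3p\le\rho^{\kappa/8}\le1/3$.

We also have $\lambda\le1/\rho$. At level $0$ this holds because $\lambda\le2\rho^{-1/8}$. At level $1$ it holds because $\lambda\le3\kappa\log_2(1/\rho)+120$. With $Z=4n^2H^2/\rho$ we obtain
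$$\frac{\rho}{8Z}=\frac{\rho^4}{32n^4s^2\lambda^2}\ge\frac{\rho^6}{1152\,n^4}\ge\rho^{10}=\varepsilon .$$

By Lemma 5, an algorithm with $T-1$ rounds of $T$ queries succeeds with probability at most $1/3$ on the random instance, and hence on some fixed instance. Finally, $T-1\ge\varepsilon^{-k/960}-2\ge\varepsilon^{-k/1000}$ when $C$ is large.

**Upper bound in (a).** Freeze the last $n-k$ coordinates at $0$. By Brouwer's theorem, some setting of the first $k$ coordinates gives all of them zero regret. For a normalized field on the cube, each $\mathrm{reg}_i$ is $2$-Lipschitz. So a grid of spacing at most $\varepsilon/\sqrt k$ contains a point where these $k$ regrets are at most $\varepsilon$. There is such a grid with at most $(\sqrt k/\varepsilon+2)^k\le\varepsilon^{-2k}$ points.

**Part (b).** Use the level-$(\ell+1)$ selector, for which $s$ is a constant. Put
$$\kappa=\Big\lfloor\frac{\delta n}{2s}\Big\rfloor,\qquad G=\Big\lceil\frac{4s}\delta\Big\rceil,\qquad\rho=\frac{\delta}{768\,e\,s},\qquad T=2^\kappa,\qquad Z=H+1 .$$
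For large $n$ we have $N\le3\delta n/4+s<\delta n$ and $\kappa\ge\delta n/(4s)$. By (4),
$$p\le(12e\rho n/\kappa)^\kappa\le2^{-4\kappa},$$
so $T^3p\le2^{-\kappa}$. Moreover $\lambda=O(\log^{(\ell+1)}T)=O(\log^{(\ell)}n)$, so $\rho/(8Z)=\Omega(1/\log^{(\ell)}n)$. Lemma 5 gives the claim. ∎

## E Proof of Theorem 2

**Upper bound.** Fix $\omega$ and run projected gradient descent in $\theta$, with unit step size, on the corresponding slice of $K$. A step of length $\eta$ lowers $f$ by at least $\eta^2/2$. So within $O(\varepsilon^{-2})$ steps some step $\theta\to\theta^+$ has length at most $\varepsilon/2$. The projection inequality and smoothness then give, for every $y$ in the slice,
$$\langle-\nabla_\theta f(\theta^+,\omega),y-\theta^+\rangle\le2\|\theta^+-\theta\|_2\,\|y-\theta^+\|_2 .$$
A change of one coordinate has length at most $1$. So all $d$ coordinates of $\theta^+$ are $\varepsilon$-satisfied.

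**Lower bound.** Put $\varepsilon_0=4d^{1/4}\sqrt\varepsilon$, so that $\Delta=\varepsilon_0/(2\sqrt d)$ and $\varepsilon=\varepsilon_0\Delta/8$. For large $C$ we have $\varepsilon_0\le\varepsilon^{1/3}$ and $\Delta\le1/8$, and Theorem 1(a) applies in dimension $d$ with accuracy $\varepsilon_0$. Let $V$ be the random normalized field from its proof, and define
$$f(\theta,\omega)=\tfrac14\langle V(\theta),\omega-\theta\rangle .$$
On $K$ we have $\|\omega-\theta\|_2\le\varepsilon_0/2\le1$. Hence $|f|\le1/4$, $\|\nabla f\|_2\le3/4$, and the Hessian has norm at most $(1+2\sqrt2)/4<1$. A query to $f$ can be answered with one query to $V$.

The two players' directions are
$$\partial_{\omega_i}f=\tfrac14V_i(\theta),\qquad-\partial_{\theta_i}f=\tfrac14V_i(\theta)-\tfrac14\big(J(\theta)^\top(\omega-\theta)\big)_i .$$
The last term is at most $\varepsilon_0/8$ in absolute value.

Suppose $V_i(\theta)>\varepsilon_0$. Then both directions exceed $\varepsilon_0/8$, and $\theta_i<3/4$ by Lemma 5. It is feasible to raise $\omega_i$ alone to $\theta_i+\Delta$. It is also feasible to raise $\theta_i$ alone to $\omega_i+\Delta$, which is at most $\theta_i+2\Delta\le1$. The lengths of these two moves sum to $2\Delta$, so one of them is at least $\Delta$. That coordinate has regret greater than $\varepsilon_0\Delta/8=\varepsilon$. The case $V_i(\theta)<-\varepsilon_0$ is symmetric.

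Thus $|V_i(\theta)|\le\varepsilon_0$ whenever $\theta_i$ and $\omega_i$ are both $\varepsilon$-satisfied. If $d+k$ coordinates are $\varepsilon$-satisfied, this happens for at least $k$ indices $i$. These $k$ coordinates of $V$ are $\varepsilon_0$-satisfied at $\theta$. Finding such a point requires $\varepsilon_0^{-k/1000}\ge\varepsilon^{-k/3000}$ queries. ∎

**Remark.** A bound of the same form holds on the full cube for two-player general-sum games. Take the payoffs $-\frac12\|\theta-\omega\|_2^2$ for $\theta$ and $-\frac12\|\omega-\theta-V(\theta)\|_2^2$ for $\omega$. Both best responses lie in the cube, by (5). So each coordinate's regret is at least its squared distance from its best response. If $\theta_i$ and $\omega_i$ are both $\varepsilon$-satisfied, then $|V_i(\theta)|\le2\sqrt\varepsilon$, and Theorem 1(a) applies as above.

## F Proof of Theorem 3

### F.1 The Lower Bound

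Use the game (3) with the level-$2$ selector, so that $s=18$. Put
$$\gamma=\frac{\delta}{12s},\qquad T=\lceil\exp(\gamma^2n)\rceil .$$
Then $\lambda=O(\log\log T)=O(\log n)$. All asymptotic estimates below are uniform over $m\ge2$ and $\delta\ge n^{-1/5}$.

Say that $a$ *touches* $z^t$ if $E_t(a)>2\gamma$. By Hoeffding's inequality and a union bound over intervals, a fixed profile touches $z^t$ with probability at most
$$p=n^2\exp(-8\gamma^2n).$$
An untouched codeword has score zero. So (No skipping) gives the second hypothesis of Lemma 3.

**Lemma 6.** *If a pure profile $a$ does not touch $z^T$, then $\frac1n\sum_iu_i(a)\le\frac1m+\frac\delta4$.*

*Proof.* For each value $t$ of $q_a$, the players with $q_a(i/n)=t$ form an interval $I_t$. By (Ahead) and the hypothesis, $E_t(a)<3\gamma$. So these players earn at most $|I_t|/m+3\gamma n$ in total. Sum over the at most $s$ values of $t$, and use $3\gamma s=\delta/4$. ∎

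**Lemma 7.** *For every choice of codewords and every mixed profile $x$, all but $o(\delta)n$ players satisfy $\max_bu_i(b,x_{-i})\ge1-o(\delta)$.*

*Proof.* Draw $a$ from $x$, and let $\bar M=\mathbb E\,M(a)$, which is again a staircase. Put $\zeta=n^{-1/4}$. The actions are independent, and changing one of them changes each $M_t(a)$ by at most $1/(\gamma n)$. The bounded differences inequality [McD89] gives, for each $t$,
$$\Pr\big[|M_t(a)-\bar M_t|>\zeta\big]\le2\exp(-2\zeta^2\gamma^2n).\tag{6}$$

There are too many indices for a union bound, so we use monotonicity. Group the indices by the value of $\lfloor\bar M_t/\zeta\rfloor$. This produces at most $1/\zeta+1$ intervals, and $\bar M$ varies by less than $\zeta$ on each. Suppose the deviation in (6) is at most $\zeta$ at both ends of every interval. Since $M(a)$ is nonincreasing, it follows that $\|M(a)-\bar M\|_\infty\le2\zeta$. Call this last event $\mathcal E$. Then
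$$\Pr[\text{not }\mathcal E]\le4(n^{1/4}+1)\exp\big(-\Omega(n^{1/10})\big)=o(\delta).$$

For large $n$ we have $1/(\gamma n)\le\zeta$. So on $\mathcal E$, every unilateral deviation $a'$ from $a$ satisfies $\|M(a')-\bar M\|_\infty\le3\zeta$. Hence
$$\|\Phi(M(a'))-\Phi(\bar M)\|_1\le2\eta,\qquad\text{where }\eta=\tfrac32\lambda\zeta=O(n^{-1/4}\log n)=o(\delta).$$

Let $\bar F_t$ be the partial sums of $\Phi(\bar M)$. Call player $i$ *stable* if $i/n\in(\bar F_{t-1}+\eta,\bar F_t-\eta]$ for some $t$. At most $2s(\eta n+1)=o(\delta)n$ players are not stable. For a stable player, this index $t$ does not depend on $a$. By Lemma 2, on $\mathcal E$ every unilateral deviation $a'$ has $q_{a'}(i/n)=t$. So the fixed action $z_i^t$ earns at least $\Pr[\mathcal E]=1-o(\delta)$ against $x_{-i}$. ∎

Now consider an algorithm that makes at most $T-1$ queries and outputs a mixed profile $x$. Append one more query, drawn from $x$. By Lemma 3 it touches $z^T$ with probability at most $T^2p$. By Markov's inequality, except with probability $4T^2p/\delta=o(1)$, the output satisfies
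$$\Pr_{a\sim x}[a\text{ touches }z^T]\le\delta/4 .$$
For such an output, Lemma 6 gives
$$\frac1n\sum_iu_i(x)\le\frac1m+\frac\delta2.\tag{7}$$

By Lemma 7 and (7), the average regret is at least $1-1/m-\delta/2-o(\delta)$. This exceeds $1-1/m-\delta$ for large $n$.

Next let $\varphi$ be the fraction of players with regret at most $\delta/4$. By Lemma 7, the average payoff is at least $\varphi-\delta/4-o(\delta)$. With (7) this gives $\varphi\le1/m+3\delta/4+o(\delta)$, which is less than $1/m+\delta$ for large $n$.

So the algorithm completes either task with probability $o(1)$. Since $T-1=\exp(\Omega(\delta^2n))$, part (a) follows.

### F.2 The Upper Bound

If $\delta>1/4$, query all $m^n\le\exp(16m\delta^2n)$ profiles and output an exact equilibrium. Otherwise put $\beta=4\delta$. Restrict every player to the strategies
$$x_i=(1-\beta)\cdot\mathrm{uniform}+\beta y_i,$$
where $y_i$ is an arbitrary distribution on $[m]$.

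By Nash's theorem, applied to the game in the variables $y_i$, the restricted game has an equilibrium $x^*$. There each $y_i$ is supported on best responses to $x^*_{-i}$. So in the original game every player has regret at most
$$(1-\beta)(1-1/m)\le1-1/m-2\delta .$$

Take a net of each restricted strategy set with total variation radius $\delta/(8n)$, and let $\mathcal N$ be the product of these nets. We can choose them so that $\log|\mathcal N|=O(nm\log(nm/\delta))$. Rounding $x^*$ to $\mathcal N$ changes each regret by at most $\delta/4$.

We estimate the payoffs at all points of $\mathcal N$ from the same samples. For a uniformly random pure profile $a$, query its $nm$ unilateral deviations. For $x\in\mathcal N$, the quantity
$$u_i(b,a_{-i})\prod_{j\ne i}m\,x_j(a_j)$$
has mean $u_i(b,x_{-i})$. Its second moment is at most
$$\prod_{j\ne i}m\|x_j\|_2^2=\prod_{j\ne i}\big(1-\beta^2+\beta^2m\|y_j\|_2^2\big)\le\exp(\beta^2mn).$$

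By Chebyshev's inequality, the mean of $O(\exp(\beta^2mn)/\delta^2)$ samples is within $\delta/8$ of $u_i(b,x_{-i})$ with probability at least $3/4$. Take the median of $O(\log(nm|\mathcal N|))$ independent such means. With probability at least $2/3$, the resulting estimates are within $\delta/8$ for all $x\in\mathcal N$, $i$ and $b$ simultaneously. All estimated regrets are then within $\delta/4$ of the true ones.

Output the point of $\mathcal N$ whose largest estimated regret is smallest. Its largest true regret is at most
$$1-\frac1m-2\delta+\frac{3\delta}4\le1-\frac1m-\delta .$$
Since $1/\delta\le n^{1/5}$, the number of queries is $\exp(16m\delta^2n)\cdot\mathrm{poly}(n,m)$. ∎
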